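\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\X}{{\mathbf X}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\Y}{{\mathbf Y}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}

\title{\bf Testing the independence of two non-normal random vectors: exact conditions for the trace criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Chen and Yao proved that a trace criterion for the independence of two normal vectors is asymptotically standard normal even if only one of the dimensions $p_1,p_2$ is large. They left the non-normal case open. We give necessary and sufficient conditions for this limit, for the same statistic and in arbitrary dimensions, without assuming any moment beyond the second. For linear models with $p_1p_2\asymp n^\kappa$, the critical moment order is $\alpha=4(1+\kappa)/(2+\kappa)$, which is always below four. When only one dimension grows, the exact requirement on the entries of the large vector is that their tail be $o(t^{-\alpha})$. In particular the critical order is $8/3$ when one dimension is fixed and the other is proportional to the sample size, and $3$ when both are proportional to it. We also identify the cases in which the limit holds although the variance estimator is inconsistent.
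\end{abstract}

\noindent{\it Keywords:} Covariance matrix; Heavy tails; High-dimensional testing; Independence test; Self-normalization.

\section{Introduction}

In the construction of gene networks one has to decide whether two groups of measurements are independent. One group may contain a few variables, and the other as many variables as there are subjects. Such measurements are often far from normal, so one needs to know for which populations a normal-theory test keeps its level.

Let $\X$ and $\Y$ have dimensions $p_1$ and $p_2$ and nonzero covariance matrices $\Sigma_{xx}$ and $\Sigma_{yy}$. We observe $N=n+1$ independent copies $(\x_i,\y_i)$ of $(\X,\Y)$ and test
\begin{equation}\label{hyp}
H_0:\ \X\text{ and }\Y\text{ are independent}.
\end{equation}
Write $S_{xx},S_{xy},S_{yx},S_{yy}$ for the blocks of the sample covariance matrix with divisor $n$. The trace criterion is $\tr(S_{xy}S_{yx})-\tr(S_{xx})\tr(S_{yy})/n$, and $T_n$ denotes its studentized version, defined in Section 2. The closest earlier results are
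\begin{enumerate}
\item the normal limit of $T_n$ for normal populations, due to \citet{SR12} when both dimensions diverge, and to \citet[Theorem 2.1]{LCY15} when $p=p_1+p_2\to\infty$ and the joint covariance matrix satisfies $0<\lim\tr(\Sigma^k)/p<\infty$ for $k=1,2,4$;
\item normal limits without normality for other estimators of $\tr(\Sigma_{xy}\Sigma_{yx})$, in \citet{YA16} and \citet{YHN17}. The former paper allows one dimension to be fixed. It assumes a factor model with bounded fourth moments whose mixed moments factorize up to order eight;
\item normal limits for the distance correlation when $p_1+p_2\to\infty$, in \citet{GFLS21}, whose explicit sufficient conditions use more than four moments.
\end{enumerate}
See also \citet{HNP20} and \citet{HS21} for normal populations, and \citet{Li26} for regularized canonical correlation tests. The limits listed above are obtained under sufficient conditions. Sharp tail conditions are known in a different problem, that of the sample correlation matrix of one vector with i.i.d.\ coordinates. There the tail index $3$ is critical \citep{LPXZ24,HHS26}.

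\citet{LCY15} observed in simulations that $T_n$ tolerates non-normal errors, and remarked that a proof was missing. Our aim is to determine exactly how far this robustness goes. Without normality, the squared lengths of the observations enter both the numerator and the denominator of $T_n$. They may be negligible, they may destroy the normal limit, or their two effects may cancel. We separate these possibilities by necessary and sufficient conditions, and deduce the optimal moment assumptions for linear models. We know of no earlier result of either kind for this test.

Section 2 states the theorems, Section 3 contains some remarks, and Section 4 gives the proofs.

\section{Test for the independence without normality}

\subsection{Test statistic and its asymptotic distribution}

Put $\gamma_{xx}=\tr(\Sigma_{xx}^2)$, $\gamma_{yy}=\tr(\Sigma_{yy}^2)$ and $k_n=n^2/\{(n-1)(n+2)\}$. Let
\[
\hat\gamma_{xy}=k_n\Big[\tr(S_{xy}S_{yx})-\frac1n\tr(S_{xx})\tr(S_{yy})\Big],
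\]
and define $\hat\gamma_{xx}$ and $\hat\gamma_{yy}$ by the same formula with equal subscripts. With the convention $0/0=0$, the limit under study is
\begin{equation}\label{clt}
T_n:=\frac{n}{\sqrt{2k_n}}\frac{\hat\gamma_{xy}}{\sqrt{\hat\gamma_{xx}\hat\gamma_{yy}}}\dto N(0,1).
\end{equation}
Throughout, \eqref{hyp} holds and $n\to\infty$. The dimensions and the laws of $\X$ and $\Y$ may depend on $n$, and uniform integrability refers to the index $n$. Since $T_n$ is invariant under shifts and rescaling of either vector, we normalize so that
\[
\E\X=0,\qquad \E\Y=0,\qquad \gamma_{xx}=\gamma_{yy}=1 .
\]
Our basic assumption is
\begin{enumerate}
\item[(A)] $(\x_1'\x_2)^2$ and $(\y_1'\y_2)^2$ are uniformly integrable.
\end{enumerate}
Both variables have mean one. Condition (A) holds for every fixed law with finite variance, and for every linear model of Section 2.2.

Two quantities govern \eqref{clt}. The first is the product of the spectral norms of the normalized covariance matrices,
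\[
\rho_n=\|\Sigma_{xx}\|\,\|\Sigma_{yy}\|\in(0,1].
\]
For the second, let $U$ and $V$ be $\|\X\|^2$ and $\|\Y\|^2$, each centered at a median. Let $\tau(t)=\max\{-N,\min(t,N)\}$, and write $\delta(\chi)=\E\tau^2(\chi)/N$ for a random variable $\chi$. Set
\[
W=\{U-\E\tau(U)\}\{V-\E\tau(V)\},\qquad
\Delta_n=\delta(U)+\delta(V)+\delta(W)+|\E\tau(W)|.
\]

\begin{theorem}\label{th1}
Assume (A). The limit \eqref{clt} and the consistency $\hat\gamma_{xx}\hat\gamma_{yy}/(\gamma_{xx}\gamma_{yy})\pto1$ hold together if and only if
\begin{equation}\label{crit}
\rho_n\to0\quad\text{and}\quad\Delta_n\to0 .
\end{equation}
Consistency alone is equivalent to $\delta(U)+\delta(V)\to0$. In particular, if $\Delta_n\to0$, then \eqref{clt} is equivalent to $\rho_n\to0$.
\end{theorem}

To characterize \eqref{clt} by itself, we add a condition on the lower tails of the squared lengths. Write $t^\pm=\max(\pm t,0)$.
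\begin{enumerate}
\item[(B)] There are $c>0$ and $s_n>0$ such that $P(1+|V|\ge s_n)\ge c$ and $(V^-/s_n)^2$ is uniformly integrable. The same holds for $U$, with its own sequence $s_n$.
\end{enumerate}
This too is automatic for fixed laws and linear models. Let
\[
\zeta_n=(\|\X\|^2-\tr\,\Sigma_{xx})/\sqrt2 .
\]
We say that $\X$ is of \emph{finite type} if $\zeta_n^2$ is uniformly integrable, and of \emph{infinite type} if $\lim_{M\to\infty}\liminf_n\E\min(M,U^2)=\infty$. The same terms apply to $\Y$. For a fixed law, the two types mean a finite and an infinite fourth moment. Finally, let $\beta_n\ge N$ be the unique positive root of
\begin{equation}\label{beta}
N^2/\beta_n^2+N\,\E\min(1,V^2/\beta_n^2)=1 .
\end{equation}

\begin{theorem}\label{th2}
Assume (A) and (B).
\begin{enumerate}
\item[(i)] If both vectors are of infinite type, then \eqref{clt} is equivalent to \eqref{crit}.
\end{enumerate}
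Suppose instead that $\X$ is of finite type and $\zeta_n\dto\zeta$, with no condition on the type of $\Y$.
\begin{enumerate}
\item[(ii)] If $\E\zeta^2\ne1$, then \eqref{clt} is equivalent to \eqref{crit}.
\item[(iii)] If $\E\zeta^2=1$ and $\zeta$ is not normal, then \eqref{clt} is equivalent to the pair of conditions
\begin{gather}
\rho_n/\{1+\delta(V)\}\to0,\label{weakrho}\\
N\,P(|V|>\eps\beta_n)\to0\quad\text{for every }\eps>0.\label{nojump}
\end{gather}
\item[(iv)] If $\zeta\sim N(0,1)$, then \eqref{clt} is equivalent to \eqref{weakrho}.
\end{enumerate}
\end{theorem}

A fixed normal $\X$ belongs to case (iii). A normal $\X$ with $\|\Sigma_{xx}\|\to0$ belongs to case (iv), and then the test is valid for every $\Y$ satisfying (A) and (B). In these two cases \eqref{clt} can hold while $\hat\gamma_{yy}/\gamma_{yy}\pto\infty$.

\subsection{Linear models and the critical moment order}

We say that $\Y$ follows a \emph{linear model} if $\Y=\Gamma_y(\eta_1,\ldots,\eta_m)'$. Here $\Gamma_y$ is any $p_2\times m$ matrix, which may depend on $n$, and the $\eta_k$ are i.i.d.\ copies of a fixed variable $\eta$ with mean $0$ and variance $1$. The model is \emph{regular} if $m=p_2$ and $(\tr\,\Sigma_{yy})^2\ge c\,p_2\gamma_{yy}$ for some constant $c>0$. For $\X$ we use the letters $\Gamma_x$ and $\xi$.

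By Lemma \ref{lem-lin}, a regular linear model is of finite or infinite type according as its entries have a finite or an infinite fourth moment. Thus, after exchanging the vectors and passing to subsequences if necessary, Theorem \ref{th2} decides \eqref{clt} for every pair of regular linear models, in all dimensions. The next theorem gives explicit conditions.

\begin{theorem}\label{th3}
\begin{enumerate}[(i)]
\item Let both vectors follow linear models, with arbitrary $\Gamma_x$ and $\Gamma_y$. Suppose that for some $q\in(2,4]$,
\[
\E|\xi|^q+\E|\eta|^q<\infty\quad\text{and}\quad(p_1p_2)^{4-q}=O(n^{2q-4}).
\]
Then \eqref{clt} holds if and only if $\rho_n\to0$.
\item Let $2<q<4$, let $\Gamma_x$ and $\Gamma_y$ be multiples of identity matrices, and let $(p_1p_2)^{4-q}\ge c\,n^{2q-4}$ with $c>0$. If $P(|\xi|>t)$ and $P(|\eta|>t)$ are at least $c\,t^{-q}$ for $t\ge1$, then \eqref{clt} fails.
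\item Let $\Y$ follow a regular linear model with $p_2\asymp n^\kappa$, $\kappa>0$, and put $\alpha=4(1+\kappa)/(2+\kappa)$. Let $\X$ have any fixed law with $\E\|\X\|^\alpha<\infty$. Then \eqref{clt} holds, as $n$ runs through all integers, if and only if
\[
\rho_n\to0\quad\text{and}\quad\lim_{t\to\infty}t^\alpha P(|\eta|>t)=0 .
\]
\end{enumerate}
\end{theorem}

For $q=4$, part (i) places no restriction on the dimensions. It contains the theorem of \citet{LCY15}, whose trace conditions give $\rho_n=O(p^{-1/4})$. Part (ii) applies to Student entries with $q$ degrees of freedom, which have all moments of order below $q$. Hence the moment order in (i) cannot be lowered. For example, when $p_1$ is fixed and $p_2\asymp n$, moments of order $8/3$ suffice, and no smaller order does.

\section{Concluding remarks}

The robustness observed by \citet{LCY15} holds for linear models well below four moments, but it does not extend to all populations with many moments. Multiply two standard normal vectors by independent scalars $R_1,R_2$ with fixed laws and $0<\Var(R_j^2)<\infty$, and let $p_1,p_2\to\infty$. Then (A) and (B) hold and both vectors are of infinite type. By Lindeberg's theorem, the term $D$ of Lemma \ref{lem-exp} has exact order $(p_1p_2/n)^{1/2}$. So \eqref{clt} holds if and only if $p_1p_2=o(n)$.

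When $\Delta_n$ is not small, one can use the $\mathcal U$-centered Gram matrices of \citet{SzR14}. By \eqref{star} below, the resulting studentized statistic equals $Q+o_p(1)$. Lemmas \ref{lem-clt} and \ref{lem-tilt} then show that, under (A) alone, it is asymptotically standard normal exactly when $\rho_n\to0$.

Our results concern the null hypothesis of independence, which for non-normal vectors is stronger than $\Sigma_{xy}=0$. They give neither rates of convergence nor the power.

\section{Proofs}

The letters $c,C$ denote positive constants independent of $n$. A bar denotes a sample mean and a tilde an independent copy. We use the following standard facts.
\begin{enumerate}
\item[(F1)] For independent random signs $\epsilon_k$ and constants $a,\lambda_k$, the Paley--Zygmund inequality gives $P\{(a+\sum\lambda_k\epsilon_k)^2\ge\frac14\sum\lambda_k^2\}\ge3/16$. Hence, for i.i.d.\ symmetric $\chi_k$ and $\sum\lambda_k^2\le1$,
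\[
\E\min\Big\{M,\Big(\sum\lambda_k\chi_k\Big)^2\Big\}\ge\frac3{64}\sum\lambda_k^2\;\E\min(M,\chi_1^2).
\]
\item[(F2)] If $\lambda_k\ge0$ and each event $\cE_k$ has probability at least $c$, then $\sum\lambda_k1_{\cE_k}\ge\frac c2\sum\lambda_k$ with probability at least $c/2$.
\item[(F3)] For a uniform permutation $\pi$, the sum $\sum_ie_{i\pi(i)}$ has mean $N^{-1}\sum e_{ij}$ and variance at most $(N-1)^{-1}\sum e_{ij}^2$. Equality holds if all row and column sums vanish \citep{H51}.
\item[(F4)] Let $\chi_k$ be independent and centered, with squares in a fixed uniformly integrable family. Then the forms $\sum\lambda_k\chi_k$ and $\sum_{k\ne l}\lambda_{kl}\chi_k\chi_l$ whose squared coefficients sum to at most one have uniformly integrable squares. Indeed, replacing the $\chi_k$ by centered truncations changes these forms uniformly little in $L^2$, and the new forms have bounded fourth moments.
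\item[(F5)] For independent centered $\chi_k$ and $1\le r\le2$, we have $\E|\sum\chi_k|^r\le2\sum\E|\chi_k|^r$ \citep{BE65}.
\end{enumerate}

\subsection{Lemmas}

The first lemma is a form of the classical weak law for triangular arrays.

\begin{lemma}\label{lem-wlln}
Let $\chi_1,\ldots,\chi_N$ be i.i.d.\ copies of a variable $\chi$ whose law may depend on $n$.
\begin{enumerate}[(i)]
\item If $\delta(\chi)\to0$, then $\bar\chi-\E\tau(\chi)\pto0$.
\item If $\bar\chi$ is tight, then $\delta(\chi)+|\E\tau(\chi)|$ is bounded. If $\bar\chi\pto0$, this quantity tends to zero.
\item $N^{-2}\sum\chi_i^2$ tends in probability to $0$, or to $\infty$, if and only if $\delta(\chi)$ does.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $P(\max|\chi_i|>N)$ and the variance of $N^{-1}\sum\tau(\chi_i)$ are at most $\delta(\chi)$. This gives (i).

For (ii), let $f$ be the characteristic function of $\chi/N$. By tightness, $|1-f^N|\le1/2$ on a fixed interval $[-t_0,t_0]$. By continuity, $f=\exp(N^{-1}\log f^N)$ there, with the principal logarithm, so $N|1-f|\le C|1-f^N|$. The average of $N(1-{\rm Re}\,f)$ over the interval is at least $c\,\delta(\chi)$, and $|N\,{\rm Im}f(t_0)-t_0\E\tau(\chi)|\le C\delta(\chi)$. Both claims follow.

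Part (iii) follows from $\{1-\delta(\chi)/N\}^N\le\E\exp(-N^{-2}\sum\chi_i^2)\le e^{-\delta(\chi)/2}$.
\end{proof}

Let $a_{ij}=\x_i'\x_j$ and $b_{ij}=\y_i'\y_j$ be the entries of the Gram matrices $A$ and $B$. Let $A_0$ and $B_0$ be these matrices with the diagonal set to zero. The variables $a_{ij}$, $i<j$, are orthonormal, and so are the $b_{ij}$. Define
\begin{gather*}
Q=\frac1{\sqrt2N}\sum_{i\ne j}a_{ij}b_{ij},\qquad
D=\frac1{\sqrt2N}\sum_i(U_i-\bar U)(V_i-\bar V),\\
\sigma_x^2=1+\frac1{N^2}\sum_i(U_i-\bar U)^2,\qquad\theta_x=1-\sigma_x^{-2},
\end{gather*}
and define $\sigma_y,\theta_y$ from $V$ in the same way. Note that $\E Q^2\le1$. A similar separation of diagonal and off-diagonal terms is used by \citet{HHS26} for correlation matrices.

\begin{lemma}\label{lem-exp}
Under (A), $\hat\gamma_{xx}/\sigma_x^2\pto1$, $\hat\gamma_{yy}/\sigma_y^2\pto1$ and
\begin{equation}\label{exp}
T_n=\{1+o_p(1)\}\frac{Q+D}{\sigma_x\sigma_y}+o_p(1).
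\end{equation}
Moreover, $\sigma_x\pto1$ if and only if $\delta(U)\to0$, and $\sigma_x\pto\infty$ if and only if $\delta(U)\to\infty$. The same holds for $\sigma_y$ and $V$. Finally, $\Delta_n\to0$ if and only if $\sigma_x\sigma_y\pto1$ and $D\pto0$.
\end{lemma}

\begin{proof}
Let $H=I_N-{\bf 11}'/N$. In the Frobenius inner product, let $\Pi$ be the projection onto the space $\cL$ of symmetric matrices with zero trace and zero row sums. Then $\Pi A=HAH-\tr(HAH)H/n$, so
\begin{equation}\label{proj}
\hat\gamma_{xy}=\frac{\langle\Pi A,\Pi B\rangle}{(N-2)(N+1)},
\end{equation}
and similarly for $\hat\gamma_{xx}$ and $\hat\gamma_{yy}$.

Let $\cL_0$ consist of the matrices in $\cL$ with zero diagonal. Its orthogonal complement in $\cL$ consists of the matrices $E_z=H{\rm diag}(z)H$ with $z\perp\bf1$. Write $u=(U_i)$ and $e_i=2(N-2)^{-1}\sum_{j\ne i}a_{ij}$, and define $v$ and $f$ likewise from the $\y$-sample. Direct calculation gives
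\[
\|E_z\|_F^2=(1-2/N)\|z\|^2,\qquad\langle A,E_z\rangle=(1-2/N)\,z'(u-e).
\]
Therefore, with $A^*$ and $B^*$ the projections of $A_0$ and $B_0$ onto $\cL_0$,
\begin{equation}\label{split}
\langle\Pi A,\Pi B\rangle=\langle A^*,B^*\rangle+(1-2/N)(u-e)'H(v-f),
\end{equation}
and the analogous identities hold for $\|\Pi A\|_F^2$ and $\|\Pi B\|_F^2$.

The space $\cL_0$ has codimension at most $N$ among symmetric matrices with zero diagonal. Orthonormality thus gives $\E\|A_0-A^*\|_F^2\le2N$ and $\E\langle A_0-A^*,B_0-B^*\rangle^2\le4N$. Also $\|A_0\|_F^2/N^2\to1$ in $L^1$. To see this, truncate $a_{ij}^2$ at a fixed level using (A), and note that a U-statistic with bounded kernel has variance $O(1/N)$. The same holds for $B_0$. Hence
\begin{equation}\label{star}
\frac{\|A^*\|_F}{N}\pto1,\qquad\frac{\|B^*\|_F}{N}\pto1,\qquad\frac{\langle A^*,B^*\rangle}{\sqrt2N}=Q+o_p(1).
\end{equation}
Since $\E\|e\|^2+\E\|f\|^2=O(1)$, we obtain $\|\Pi A\|_F/(N\sigma_x)\pto1$, and likewise for $B$. The two samples are independent and exchangeable, so (F3) gives
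\[
e'Hv=O_p(N^{-1/2})\|e\|\|Hv\|=o_p(N\sigma_y),
\]
and similarly $u'Hf=o_p(N\sigma_x)$. Inserting these estimates in \eqref{proj} and \eqref{split} proves the first assertions.

Since $U$ has median zero, with probability tending to one at most $2N/3$ of the $U_i$ are positive and at most $2N/3$ are negative. The Cauchy--Schwarz inequality then gives $(\sum U_i)^2\le\frac23N\sum U_i^2$, so that
\begin{equation}\label{med}
\frac13\sum U_i^2\le\sum(U_i-\bar U)^2\le\sum U_i^2 .
\end{equation}
The claims on $\sigma_x$ and $\sigma_y$ now follow from Lemma \ref{lem-wlln}(iii). If $\delta(U)+\delta(V)\to0$, Lemma \ref{lem-wlln}(i) yields
\begin{equation}\label{DW}
\sqrt2D=\bar W-\{\bar U-\E\tau(U)\}\{\bar V-\E\tau(V)\}=\bar W+o_p(1).
\end{equation}
The last claim follows by applying Lemma \ref{lem-wlln}(i) and (ii) to $W$.
\end{proof}

Normal limits for degenerate statistics such as $Q$ go back to \citet{Hall84} and \citet{dJ87}. We need in addition that $Q$ is asymptotically independent of every additive statistic, conditionally on the $\y$-sample. We use the differential equation method of \citet{T80}. Write $\E_y$ for expectation given the $\y$-sample.

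\begin{lemma}\label{lem-clt}
Under (A), $Q^2$ is uniformly integrable. Suppose also that $\rho_n\to0$. Let the real functions $g_1,\ldots,g_N$ and the number $s$ depend measurably on the $\y$-sample, with $|s|\le C$. Then
\[
\E_y e^{\ii sQ+\ii\sum g_k(\x_k)}-e^{-s^2/2}\,\E_ye^{\ii\sum g_k(\x_k)}\pto0 .
\]
\end{lemma}

\begin{proof}
Put $h_{ij}=a_{ij}b_{ij}$, $Q_k=\sqrt2N^{-1}\sum_{j\ne k}h_{kj}$ and $q_k^2=\E_yQ_k^2$. Then $Q=\frac12\sum Q_k$ and $\E\sum q_k^2\le2$.

\emph{Step 1: preliminary estimates.} The kernel $h$ has a uniformly integrable square, and its integral operator has norm $\rho_n$. Given $\eps>0$, truncation followed by centering in each argument produces a symmetric degenerate kernel $h^\circ$ with $|h^\circ|\le C_\eps$, $\|h^\circ\|_2\le1$ and $\|h-h^\circ\|_2\le\eps$. Its operator norm is at most $\rho_n+\eps$, so
\[
\E h^\circ_{12}h^\circ_{23}h^\circ_{34}h^\circ_{41}\le(\rho_n+\eps)^2 .
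\]
Define $Q^\circ$ and $Q_k^\circ$ from $h^\circ$. A product of four factors $h^\circ_{ij}$ has mean zero unless each index occurs at least twice. It follows that $\E(Q^\circ)^4+N^2\E(Q_k^\circ)^4\le C_\eps$ and
\[
\E\Big\{\frac12\sum_k(Q_k^\circ)^2-\|h^\circ\|_2^2\Big\}^2\le C(\rho_n+\eps)^2+C_\eps/N .
\]
In the last bound, the squared terms form a U-statistic with bounded kernel. For the cross terms, the only contributions with four distinct indices are four-cycles.

We also have $\E(Q-Q^\circ)^2\le\eps^2$ and $N\E(Q_k-Q_k^\circ)^2\le2\eps^2$. Hence $Q^2$ and $NQ_1^2$ are uniformly integrable, and so is $Nq_1^2$. When $\rho_n\to0$ we conclude that
\begin{equation}\label{prel}
\E\Big|\frac12\sum Q_k^2-1\Big|\to0,\qquad\sum\E Q_k^2\min(1,|Q_k|)\to0,\qquad\max_kq_k\pto0 .
\end{equation}
The same construction for the kernel $b$ gives $\E\|B_0-B_0^\circ\|_F\le N\eps$ and $\E\,\tr(B_0^\circ)^4\le N^4(\|\Sigma_{yy}\|+\eps)^2+C_\eps N^3$. Thus $\|\Sigma_{xx}\|\,\E\|B_0\|/N\le(\rho_n+\eps)^{1/2}+\eps+o(1)$, and
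\begin{equation}\label{op}
\|\Sigma_{xx}\|\,\|B_0\|/N\pto0 .
\end{equation}

Now let $f_k=e^{\ii g_k(\x_k)}$. After adding constants to the $g_k$, we may assume $\E_yf_k\ge0$. Put $\nu_k^2=\E_y|f_k-1|^2=2(1-\E_yf_k)\le2$ and $\nu^2=\sum\nu_k^2$. Fix an integer $m$.

\emph{Step 2: the event $\nu^2\le m(m+2)$.} For $|t|\le C$ let $G=e^{\ii tQ}\prod f_k$ and $\psi(t)=\E_yG$. The variable $G_k=Ge^{-\ii tQ_k}/f_k$ does not involve $\x_k$. In $\psi'(t)=\frac\ii2\sum\E_yQ_kG$, substitute $G=G_kf_k+G(1-e^{-\ii tQ_k})$. Taylor's formula and \eqref{prel} give, uniformly in $t$,
\[
\psi'(t)+t\psi(t)=\frac\ii2\sum_k\E_yG_kR_k+o_p(1),\qquad R_k=\frac{\sqrt2}N\sum_{j\ne k}b_{kj}\x_j'\mu_k,
\]
where $\mu_k=\E_y\x_k(f_k-1)$. Since $\|\mu_k\|^2\le\|\Sigma_{xx}\|\nu_k^2$, we have
\[
\E_y|R_k|^2\le q_k^2\nu_k^2,\qquad\E_y\Big|\sum R_k\Big|^2\le2N^{-2}\|\Sigma_{xx}\|^2\|B_0\|^2\nu^2 .
\]
Using $|G|=1$ and $|G_k-G|\le|f_k-1|+|tQ_k|$, we get
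\[
\Big|\sum\E_yG_kR_k\Big|\le\E_y\Big|\sum R_k\Big|+\max_kq_k\Big\{\nu^2+|t|\nu\Big(\sum q_k^2\Big)^{1/2}\Big\}.
\]
This is $o_p(1)$ by \eqref{prel} and \eqref{op}. Solving the differential equation gives $\psi(s)=e^{-s^2/2}\psi(0)+o_p(1)$.

\emph{Step 3: the event $\nu^2>m(m+2)$.} There are $m$ disjoint sets of indices, on each of which the $\nu_k^2$ sum to at least $m$. One of them, say $I$, has $\sum_Iq_k^2\le m^{-1}\sum q_k^2$. The terms of $Q$ with an index in $I$ have conditional second moment at most $\sum_Iq_k^2$. The other terms are conditionally independent of $(\x_k)_{k\in I}$, and $\prod_I\E_yf_k\le e^{-m/2}$. Hence
\[
|\psi(s)|+|\psi(0)|\le2e^{-m/2}+|s|\Big(m^{-1}\sum q_k^2\Big)^{1/2}.
\]
The mean of the right side tends to zero as $m\to\infty$, uniformly in $n$. Together with Step 2, this proves the lemma.
\end{proof}

The next lemma uses a change of measure to show that a dominant eigenvalue makes the upper tail too heavy.

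\begin{lemma}\label{lem-tilt}
Assume (A) and $\inf_n\rho_n>0$. There are centered variables $\phi(\X)$ and $\psi(\Y)$, bounded by one, with the following properties. For $K\ge1$ and $N\ge K^2$, let $P_K$ make the pairs i.i.d.\ with density $1+KN^{-1/2}\phi\psi$ relative to their null law.
\begin{enumerate}[(i)]
\item Each of the two samples keeps its law under $P_K$, and $P_K(Q<c_0K^2)\le C/K^2$, where $c_0>0$ and $C$ do not depend on $K$.
\item If statistics $F_n$ satisfy $\liminf_nP_K(F_n\ge cK^2)\ge c$ for some $c>0$ and all large $K$, then $F_n$ does not converge to $N(0,1)$ under the null law.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be the leading principal component of $\x_1$, scaled to variance one. Then $\|\Sigma_{xx}\|^2\chi^2\le\E(a_{12}^2|\x_1)$. So $\chi^2$ is uniformly integrable, and $\E|\chi|\ge c$. The function $\phi=({\rm sgn}\,\chi-\E\,{\rm sgn}\,\chi)/2$ therefore satisfies $c\le\|\E\X\phi\|\le1$. Choose $\psi$ in the same way. Both are centered, so the marginal laws are unchanged.

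With $\z_i=\x_i\otimes\y_i$ we have $a_{ij}b_{ij}=\z_i'\z_j$ and $\E_K\z_1=KN^{-1/2}\,\E\X\phi\otimes\E\Y\psi$. Hence $\E_KQ\ge2c_0K^2$ for some $c_0>0$. The density of one pair is at most $2$, so the variance formula for U-statistics gives
\[
\Var_KQ\le\E_K(\z_1'\z_2)^2+2N\,\E_K(\z_1'\E_K\z_2)^2\le4+4K^2 .
\]
Chebyshev's inequality proves (i).

The likelihood ratio has second moment at most $(1+K^2/N)^N\le e^{K^2}$. Thus $P(\cE)\ge e^{-K^2}P_K(\cE)^2$ for every event $\cE$. A normal limit in (ii) would give $1-\Phi(cK^2)\ge c^2e^{-K^2}$, which is false for large $K$.
\end{proof}

We next show that, under \eqref{clt}, the two variance estimators cannot both be inconsistent.

\begin{lemma}\label{lem-one}
Under (A) and (B), the limit \eqref{clt} implies $\E\theta_x\,\E\theta_y\to0$.
\end{lemma}

\begin{proof}
Let $\cG$ be generated by the two unordered samples. Given $\cG$, they appear in independent uniformly random orders. Put $\Lambda=N\sigma_x\sigma_y$, $c_{ij}=U_iV_j/\Lambda$ and
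\[
S=\frac{\sqrt2D}{\sigma_x\sigma_y}=\sum_ic_{ii}-\frac1N\sum_{i,j}c_{ij}.
\]
By the Cauchy--Schwarz inequality and (F3),
\begin{equation}\label{Smom}
|S|\le N,\qquad\E(S|\cG)=0,\qquad\E(S^2|\cG)\ge N\theta_x\theta_y .
\end{equation}
Also $\E(Q|\cG)=(\sum_{i\ne j}a_{ij})(\sum_{i\ne j}b_{ij})/\{\sqrt2N^2(N-1)\}\to0$ in $L^1$. So $Q/(\sigma_x\sigma_y)$ has mean $o(1)$ and second moment at most one. By \eqref{clt} and \eqref{exp}, $S$ is tight, and each of its weak limits has mean zero and second moment at most $8$. It suffices to work along a subsequence on which $S$ converges in law.

\emph{Step 1: $\sum c_{ii}^2$ is tight.} Exchange $\y_{2k-1}$ and $\y_{2k}$ with probability $1/2$, independently for $k\le N/2$. This preserves the joint law, and leaves $\Lambda$ and $\sum_{i,j}c_{ij}$ unchanged. By (F1) and the tightness of $S$, the sum
\[
\sum_{k\le N/2}(U_{2k-1}-U_{2k})^2(V_{2k-1}-V_{2k})^2/\Lambda^2
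\]
is tight. Now condition on $\cG$ and on the observations with indices $2k-1$, $k\le N/2$. With probability tending to one, at least a third of the remaining $U_i$ are nonnegative and at least a third are nonpositive, and the same holds for the $V_i$. In that case the $k$th term above is at least $c_{2k-1,2k-1}^2$ with conditional probability at least $1/9$. By (F2), $\sum_kc_{2k-1,2k-1}^2$ is tight. Exchangeability gives the claim.

\emph{Step 2: $N^{-1}\sum t_{ij}^2$ is tight, where $t_{ij}=\min(c_{ij},1)$.} We have
\[
t_{ij}^2\le\min(1,c_{ij}^2)+U_i^2(V_j^-)^2/\Lambda^2+(U_i^-)^2V_j^2/\Lambda^2 .
\]
The first term contributes the conditional mean, given $\cG$, of the tight variable $\sum\min(1,c_{ii}^2)$. By (F3) the conditional variance is at most twice this mean, so the mean is tight by Chebyshev's inequality.

By (B), the second term contributes $O_p(1)s_n^2\sum U_i^2/\Lambda^2$. With probability tending to one, $1+|V_j|\ge s_n$ for at least $cN/2$ indices $j$. Apply (F2) given $\cG$ and the $\x$-sample. It shows that $s_n^2\sum U_i^2/\Lambda^2$ is tight, because
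\[
\sum U_i^2(1+|V_i|)^2/\Lambda^2\le2\sum U_i^2/(N\sigma_x)^2+2\sum c_{ii}^2
\]
is tight by \eqref{med} and Step 1. The third term is treated symmetrically.

\emph{Step 3: conclusion.} Write $S=S_1+\sum(c_{ii}-1)^+-\mu$, where
\[
S_1=\sum t_{ii}-\frac1N\sum t_{ij},\qquad\mu=\frac1N\sum(c_{ij}-1)^+ .
\]
By Step 2 and (F3), $\E(S_1^2|\cG)$ is tight. By Step 1 and the tightness of $S$, so is the $\cG$-measurable variable $\mu$. Since $S^-\le|S_1|+\mu$, the variable $\E\{(S^-)^2|\cG\}$ is tight. Given $\eps>0$, we can therefore choose a constant $K$ and events $\cE\in\cG$ with $P(\cE)\ge1-\eps$ and $\E\{(S^-)^2;\cE\}\le K$.

Let $S^{[M]}$ be $S$ clipped to $[-M,M]$. From $\E(S;\cE)=0$ we obtain
\[
\E\{(S-M)^+;\cE\}\le|\E S^{[M]}|+\{\eps\,\E(S^{[M]})^2\}^{1/2}+K/M .
\]
By \eqref{Smom}, $(S^+)^2\le4M^2+2N(S-M)^+$ and
\[
\E\theta_x\theta_y-\eps\le N^{-1}\E(S^2;\cE)\le(K+4M^2)/N+2\E\{(S-M)^+;\cE\}.
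\]
Let $n\to\infty$ and then $M\to\infty$. The properties of the limit of $S$ give $\limsup\E\theta_x\theta_y\le\eps+2\sqrt{8\eps}$. Since $\eps$ is arbitrary and $\theta_x,\theta_y$ are independent, the lemma follows.
\end{proof}

For a linear model, let $\Psi=\Gamma_y'\Gamma_y$ and $d_k=\Psi_{kk}$. Then $\|\Psi\|_F=1$, and
\[
\|\Y\|^2=J+J_0,\qquad J=\sum d_k\eta_k^2,\qquad J_0=\sum_{k\ne l}\Psi_{kl}\eta_k\eta_l,\qquad\E J_0^2\le2 .
\]

\begin{lemma}\label{lem-lin}
Let $\Y$ follow a linear model.
\begin{enumerate}[(i)]
\item $\Y$ satisfies its part of (A) and (B). It is of finite type if $\E\eta^4<\infty$, and of infinite type if the model is regular and $\E\eta^4=\infty$.
\item Let the model be regular, and put $G(u)=\E\min(1,\eta^4/u^2)$. For $t>0$, $u\ge2$ and any constant $a$,
\begin{gather}
\E\min(1,V^2/t^2)\le8p_2G(t\sqrt{p_2})+16/t^2,\label{upper}\\
P(|V-a|\ge cu/\sqrt{p_2})\ge c\min\{1,p_2P(\eta^2>2u)\}-Cp_2/u^2 .\label{lower}
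\end{gather}
The last term of \eqref{lower} may be omitted when $\Gamma_y$ is a multiple of the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
We use that $J-\tilde J=\sum\chi_k$, where $\chi_k=d_k(\eta_k^2-\tilde\eta_k^2)$ are independent and symmetric, and that $P(\tilde\eta^2\le2)\ge1/2$. We also use the symmetrization inequalities
\begin{equation}\label{sym}
\tfrac12P(|V|>t)\le P(|V-\tilde V|>t)\le2P(|V-a|>t/2).
\end{equation}

(i) Fact (F4) gives (A), the uniform integrability of $J_0^2$, and the claim on finite type. In a regular model $\sum d_k^2\ge(\sum d_k)^2/p_2\ge c$, so (F1) gives
\[
\E\min\{M,(J-\tilde J)^2\}\ge c\,\E\min\{M,(\eta^2-\tilde\eta^2)^2\}.
\]
Since $\E J_0^2\le2$, the claim on infinite type follows.

For (B), let $g(t)=\sum\E\min(1,d_k^2\eta^4/t^2)$. Let $s$ be the least $t\ge t_0$ with $g(t)\le1/10$, where $t_0\ge20$ is a large absolute constant. Put $J_s=\sum\min(d_k\eta_k^2,s)$. Each of the events $J\ne J_s$, $J_s-\E J_s>s$ and $|J_0|>s$ has probability at most $1/10$. So every median of $\|\Y\|^2$ is at most $\E J_s+2s$, and
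\[
V^-\le|J_s-\E J_s|+|J_0|+2s .
\]
As $\E(J_s-\E J_s)^4\le Cs^4$, the variable $(V^-/s)^2$ is uniformly integrable. If $s=t_0$, take $s_n=1$. Otherwise $g(s)=1/10$, and
\[
\sum\E\min(1,\chi_k^2/s^2)\ge\frac12\sum\E\min\big[1,d_k^2\{(\eta^2-2)^+\}^2/s^2\big]\ge\frac{g(s)}4-\frac2{s^2}\ge\frac1{50}.
\]
The variance of $\sum\min(1,\chi_k^2/s^2)$ is at most its mean. The Paley--Zygmund inequality and (F1) thus give $P(|J-\tilde J|\ge s/20)\ge c$, with $c$ absolute. For $t_0$ large enough, Chebyshev's inequality for $J_0$ yields $P(|V|\ge s/80)\ge c/4$. Take $s_n=s/80$.

(ii) Averaging over signs gives
\[
\E\min\{1,(J-\tilde J)^2/t^2\}\le\sum\E\min(1,\chi_k^2/t^2)\le2g(t).
\]
By concavity in $d_k^2$, we have $g(t)\le p_2G(t\sqrt{p_2})$. With \eqref{sym} and $\E J_0^2\le2$, this proves \eqref{upper}.

Since $\sum d_k\ge c\sqrt{p_2}$ and $\sum d_k^2\le1$, at least $cp_2$ of the $d_k$ exceed $c/\sqrt{p_2}$. Also $P(|\eta^2-\tilde\eta^2|>u)\ge\frac12P(\eta^2>2u)$. Hence $\max|\chi_k|\ge cu/\sqrt{p_2}$ with probability at least $c\min\{1,p_2P(\eta^2>2u)\}$. Now \eqref{lower} follows from (F1), Chebyshev's inequality for $J_0$, and \eqref{sym}. When $\Gamma_y$ is a multiple of the identity, $J_0=0$.
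\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Since $\sigma_x,\sigma_y\ge1$, the assertion on consistency follows from Lemma \ref{lem-exp}. Under \eqref{crit}, that lemma gives $T_n=Q+o_p(1)$, and Lemma \ref{lem-clt} with $g_k=0$ gives \eqref{clt}.

Conversely, assume \eqref{clt} and consistency. By \eqref{exp} and \eqref{DW},
\[
F_n:=Q+\bar W/\sqrt2\dto N(0,1).
\]
Thus $\bar W$ is tight, and $\delta(W)+|\E\tau(W)|\le C$ by Lemma \ref{lem-wlln}.

Suppose that $\rho_n$ is bounded below along a subsequence. Under $P_K$, the event $\max|W_i|\le N$ has probability at least $(1-2C/N)^N\ge c_1$ for large $n$, with $c_1>0$ independent of $K$. The variable $N^{-1}\sum\tau(W_i)$ has $P_K$-variance at most $2\delta(W)$. Its $P_K$-mean is bounded in absolute value by $|\E\tau(W)|+K\delta(W)^{1/2}\le CK$. For large $K$, Lemma \ref{lem-tilt}(i) therefore gives
\[
\liminf_nP_K(F_n\ge c_0K^2/2)\ge c_1-C/K^2 .
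\]
This contradicts Lemma \ref{lem-tilt}(ii), so $\rho_n\to0$.

Lemma \ref{lem-clt} now shows that $\E e^{\ii tF_n}=e^{-t^2/2}\E e^{\ii t\bar W/\sqrt2}+o(1)$ for each $t$. Hence $\bar W\pto0$, and $\Delta_n\to0$ by Lemma \ref{lem-wlln}(ii). \qed

\subsection{Proof of Theorem \ref{th2}}

Put $w_i=(V_i-\bar V)/(N\sigma_y)$, so that $\sum w_i=0$ and $\sum w_i^2=\theta_y$. Let $\zeta_{ni}$ be the value of $\zeta_n$ at $\x_i$, and define
\[
L=\frac1{\sqrt2}\sum w_iU_i=\sum w_i\zeta_{ni},\qquad F_n=\frac Q{\sigma_y}+L .
\]
Whenever $\sigma_x\pto1$, \eqref{exp} shows that \eqref{clt} is equivalent to $F_n\dto N(0,1)$. This applies when $\X$ is of finite type, since $\E\sigma_x^2\le1+2\E\zeta_n^2/N$. By Theorem \ref{th1}, for parts (i) and (ii) it suffices to prove that \eqref{clt} implies $\E\theta_x+\E\theta_y\to0$.

\medskip\noindent\emph{Part (i).}
By Lemma \ref{lem-one}, we may pass to subsequences and assume, by symmetry, that $\sigma_x\pto1$. Form $\tilde L$ from the same weights and an independent copy of the $\x$-sample. By (F1) and \eqref{sym},
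\[
c\,\E\theta_y\;\E\min(M,U^2)\le\E\min\{M,(L-\tilde L)^2\}\le8\E\min(M,F_n^2)+8\E Q^2 .
\]
For each $M$, the upper limit of the right side is at most $16$. Since $\X$ is of infinite type, $\E\theta_y\to0$.

\medskip\noindent\emph{Part (ii).}
By Lemma \ref{lem-clt} and (F4), $F_n^2$ is uniformly integrable, so \eqref{clt} implies $\E F_n^2\to1$. We have $\E_yQL=0$, because $\E a_{ij}\zeta_{nk}=0$ for $i\ne j$. Also $\E_yQ^2=\|B_0\|_F^2/N^2\to1$ in $L^1$. Hence
\[
\E F_n^2=1+(\E\zeta^2-1)\E\theta_y+o(1),
\]
and $\E\theta_y\to0$.

\medskip\noindent\emph{Parts (iii) and (iv): necessity of \eqref{weakrho}.}
If \eqref{weakrho} fails, then along a subsequence $\rho_n\ge c$ and $\delta(V)\le C$. By Lemma \ref{lem-exp}, along a further subsequence $P(\sigma_y\le C_1)\ge c_1$ for some positive constants. This probability is the same under $P_K$. Given the $\y$-sample, the $\zeta_{ni}$ are independent under $P_K$, with means bounded by $CK/\sqrt N$ and variances bounded by $C$. As $\sum|w_i|\le\sqrt N$, we get $\E_KL^2\le CK^2$. Therefore
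\[
P_K\{F_n\ge c_0K^2/(2C_1)\}\ge c_1-C/K^2,
\]
and \eqref{clt} fails by Lemma \ref{lem-tilt}.

\medskip\noindent\emph{Reduction to a weighted sum.}
From now on assume \eqref{weakrho}. Let $Z\sim N(0,1)$ and copies $\zeta^{(i)}$ of $\zeta$ be independent of each other and of the data. Put
\[
F_n^*=Z/\sigma_y+\sum w_i\zeta^{(i)} .
\]
We claim that $\E e^{\ii tF_n}-\E e^{\ii tF_n^*}\to0$ for each $t$. Every subsequence has a further one on which $\rho_n\to0$ or $\delta(V)\to\infty$. In the first case, Lemma \ref{lem-clt} with $s=t/\sigma_y$ allows us to replace $Q$ by $Z$. In the second case, $Q/\sigma_y$ and $Z/\sigma_y$ both tend to zero in probability. By uniform integrability, $\zeta_n$ and $\zeta$ can be coupled so that $\E(\zeta_n-\zeta)^2\to0$. The claim follows, since $\sum w_i^2\le1$.

If $\zeta\sim N(0,1)$, then $F_n^*$ is exactly standard normal. This proves (iv).

\medskip\noindent\emph{Negligibility of the weights.}
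In case (iii), we show that $F_n^*\dto N(0,1)$ if and only if $\max|w_i|\pto0$. Sufficiency is Lindeberg's theorem, applied given the $\y$-sample. For necessity we compare moments, in the spirit of \citet{GGM97}.

Suppose that $F_n^*\dto N(0,1)$ and that $P(\max|w_i|>\eps)\ge\eps$ along a subsequence. Jensen's inequality gives $\E(|F_n^*|-t)^+\ge\eps\,\E(\eps|\zeta|-t)^+$ for $t>0$. Since $\E(F_n^*)^2=1$, the left side tends to $\E(|Z|-t)^+$. So $\zeta$ has moments of all orders. Each moment of $F_n^*$ is then bounded, and converges to that of $Z$.

The normal law is determined by its moments, so there is a least $m\ge3$ for which the cumulant ${\rm cum}_m(\zeta)$ is nonzero. The conditional cumulants of $F_n^*$ of lower order are those of $Z$. Hence
\[
\E(F_n^*)^m=\E Z^m+{\rm cum}_m(\zeta)\,\E\sum w_i^m ,
\]
and $\E\sum w_i^m\to0$.

By (B), $\max V_i^-=o_p(\sqrt Ns_n)$. By (B) and \eqref{med}, with probability tending to one,
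\[
(N\sigma_y)^2\ge\frac16\sum(1+|V_i|)^2\ge cNs_n^2\quad\text{and}\quad\bar V^2\le3N\sigma_y^2 .
\]
Thus $\max w_i^-\pto0$. It follows that $\E\sum|w_i|^m\le\E\sum w_i^m+2\E\max w_i^-\to0$, a contradiction.

\medskip\noindent\emph{Equivalence with \eqref{nojump}.}
Let $V_*=\max|V_i|$ and $\Omega=N^2+\sum\min(V_i^2,\beta_n^2)$, so that $\E\Omega=\beta_n^2$. With probability tending to one, the $V_i$ include a nonnegative and a nonpositive value, and \eqref{med} holds for $V$. Then $\max|w_i|$ lies between two constant multiples of $V_*/(N^2+\sum V_i^2)^{1/2}$.

Under \eqref{nojump}, $V_*/\beta_n\pto0$. Also $\Var(\Omega/\beta_n^2)\le\eps^2+NP(|V|>\eps\beta_n)$ for every $\eps>0$, so $\Omega/\beta_n^2\pto1$. Hence $\max|w_i|\pto0$.

If \eqref{nojump} fails, there is $\eps\in(0,1)$ such that, along a subsequence, the event $\{V_*>\eps\beta_n,\ \Omega\le C\beta_n^2\}$ has probability at least $c$. On this event,
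\[
N^2+\sum V_i^2\le\max(1,V_*^2/\beta_n^2)\,\Omega\le CV_*^2/\eps^2 .
\]
So $\max|w_i|$ does not tend to zero in probability. This proves (iii). \qed

\subsection{Proof of Theorem \ref{th3}}

Conditions (A) and (B) hold by Lemma \ref{lem-lin}. For a fixed law they are immediate, with $s_n=1$. Let $\dot U=U-\E U$ and $\dot V=V-\E V$. By Lemmas \ref{lem-wlln} and \ref{lem-exp}, we have $\Delta_n\to0$ whenever
\begin{equation}\label{means}
\text{the sample means of }\dot U,\ \dot V\text{ and }\dot U\dot V\text{ tend to zero in probability.}
\end{equation}

\noindent\emph{Part (i).}
Put $r=q/2$ and $\pi_j=p_j^{1/r-1/2}\ge1$. The assumption on the dimensions reads $\pi_1\pi_2=O(N^{1-1/r})$. By symmetry, assume $\pi_1\le\pi_2$, so that $\pi_1=o(N^{1-1/r})$.

The matrix $\Psi$ has rank at most $p_2$, so $\sum d_k^r\le\tr\,\Psi^r\le\pi_2^r$. Split $\eta^2-1$ into a bounded centered part and a centered part of $L^r$ norm at most $\eps$. Using the variance for the first part and (F5) for the second, we get $\|\dot V\|_r\le2\eps\pi_2+C_\eps$. Similarly $\|\dot U\|_r\le C\pi_1$. Hence
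\[
(1+\|\dot U\|_r)(1+\|\dot V\|_r)\le C\eps\pi_1\pi_2+C_\eps\pi_1 ,
\]
and the left side is $o(N^{1-1/r})$. By (F5), the three sample means in \eqref{means} tend to zero in $L^r$. Theorem \ref{th1} completes the proof.

\medskip\noindent\emph{Part (ii).}
Keep the notation $r,\pi_j$. Apply \eqref{lower} to $\X$ with $u=2p_1^{1/r}$, and to $\Y$ with $u=2(Np_2)^{1/r}$. This gives
\[
P\{|U-\E\tau(U)|\ge c\pi_1\}\ge c,\qquad P\{|V-\E\tau(V)|\ge cN^{1/r}\pi_2\}\ge c/N .
\]
Since $N^{1/r}\pi_1\pi_2\ge cN$, independence yields $P(|W|\ge cN)\ge c/N$, so $\delta(W)\ge c$. Both vectors are of infinite type, and \eqref{clt} fails by Theorem \ref{th2}(i).

\medskip\noindent\emph{Part (iii).}
Put $r=\alpha/2\in(1,2)$. By Theorem \ref{th1}, it suffices to show that the tail condition implies \eqref{means}, and that \eqref{clt} implies the tail condition.

Assume the tail condition, and let $\varphi(t)=\min(|t|,t^2)$. Integration by parts and dominated convergence give $\E\varphi\{\lambda(\eta^2-1)\}\le\lambda^r\omega(\lambda)$ for $\lambda>0$, where $\omega$ is bounded and nondecreasing and $\omega(0+)=0$. Let $R$ stand for either $1$ or $\dot U$. It has a fixed law with $\E|R|^r<\infty$. Given the $\x$-sample, the variables $\chi_{ik}=R_id_k(\eta_{ik}^2-1)/N$ are independent and centered. Since $N^{1-r}p_2^{1-r/2}\asymp1$,
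\[
\sum_{i,k}\E\varphi(\chi_{ik})\le N^{1-r}p_2^{1-r/2}\,\E\{|R|^r\omega(|R|/N)\}\to0 .
\]
Conditional truncation at level one gives
\[
\E\Big|\sum\chi_{ik}\Big|\le\Big\{\sum\E\varphi(\chi_{ik})\Big\}^{1/2}+2\sum\E\varphi(\chi_{ik})\to0 .
\]
The sample means of $RJ_0$ and of $\dot U$ tend to zero by (F5). This proves \eqref{means}.

Now assume \eqref{clt}. If $\E\eta^4<\infty$, the tail condition holds. Otherwise $\Y$ is of infinite type. The law of $\zeta_n$ is fixed and bounded below, so it is not normal, and one of the cases (i)--(iii) of Theorem \ref{th2} applies. Each of them gives \eqref{nojump}, because $\delta(V)\to0$ implies \eqref{nojump}.

Put $u_n=\beta_n\sqrt{p_2}\ge cN^{1+\kappa/2}$. By \eqref{nojump} and \eqref{lower} with $u=u_n/2$,
\[
Np_2\,P(\eta^2>u_n)\to0 .
\]
By \eqref{beta} and \eqref{upper},
\[
\frac1{Np_2}\le\frac{17N}{u_n^2}+8G(u_n)\le C\{u_n^{-r}+G(u_n)\}.
\]
For large $u$, take the largest $n$ with $u_n\le u$. Apply the first display at $n$ and the second at $n+1$, where $Np_2$ has the same order. Since $G$ is nonincreasing, we obtain
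\[
P(\eta^2>u)=o\{u^{-r}+G(u)\},\qquad u\to\infty .
\]
Also $G(2u)\le G(u)/4+P(\eta^2>u)$. So the locally bounded function $\ell(u)=u^rG(u)$ satisfies
\[
\ell(2u)\le\{2^{r-2}+o(1)\}\ell(u)+o(1).
\]
As $r<2$, iteration gives $\ell(u)\to0$. Finally $u^rP(\eta^2>u)\le\ell(u)$, which proves the tail condition. \qed

\end{document}
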